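\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\DP}{\mathrm{DP}}
\DeclareMathOperator{\dv}{div}

\title{A Nonparametric Welch--Peers Theorem for Targeted Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Credible bounds from the Linked Bayesian Bootstrap have the correct coverage in the limit, but their error is of order $n^{-1/2}$, as for the normal approximation. We show that a choice of prior removes this error. For every smooth targeted parameter and every compact class of regular distributions, we construct a proper nonparametric prior whose one-sided credible bounds have coverage error $O(n^{-1})$ at each member of the class satisfying Cram\'er's condition. This is the accuracy of the bootstrap-$t$ and $\mathrm{BC}_a$ methods. The prior does not depend on the data, the sample size or the level, and it has a smooth bounded density with respect to any chosen Dirichlet process. We characterize all smooth densities with this property: the prior must be invariant under motion at unit speed along least favourable curves. We also prove that the prior has to depend on the target. No posterior that is correct to first order, from any prior, is second-order accurate for both a second moment and a variance. For several causal estimators, the required reweighting of the Linked Bayesian Bootstrap has a closed form.
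\end{abstract}

\section{Introduction}

Many quantities of scientific interest are defined as functionals of an unknown distribution, without reference to a likelihood. A treatment effect, for example, may be defined by an estimating equation that involves a propensity score, which is itself defined by a second equation. A Dirichlet process prior on the distribution induces a posterior for any such targeted parameter. In the non-informative limit, one samples this posterior by solving both equations with the same Dirichlet weights. This is the Linked Bayesian Bootstrap of Stephens et al.\ (2023).

Sabbagh and Stephens (2026) prove that this posterior and the corresponding estimator have the same normal limit, a property they call Bayesian/frequentist duality. They also observe that the agreement stops there, since the posterior is not second-order accurate. Frequentist bootstrap methods are second-order accurate for the same parameters (Efron, 1987; Hall, 1988). One therefore appears to lose an order of accuracy by insisting on a Bayesian analysis. In a one-parameter model there is no such loss, because Jeffreys' prior gives coverage error $O(n^{-1})$ (Welch and Peers, 1963). This paper proves a counterpart of that theorem on the space of all distributions, where there is no likelihood and no Jeffreys prior.

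Section \ref{background} describes the priors we use and reviews earlier work. Section \ref{functionals} sets up a calculus for targeted parameters. Section \ref{results} contains the main results: a formula for the coverage error, the construction of a prior that removes it, and a proof that no prior does so for all targets. Section \ref{examples} treats G-estimation and weighting estimators. The proofs are in the supplementary material.

\section{Bootstrap Methods and Probability Matching}\label{background}

Let $O_1,\ldots,O_n$ be i.i.d.\ with law $P_0$ on a compact metric space $\cO$, and let $\Pn$ be their empirical measure. The set $\cP$ of probability measures on $\cO$ carries the weak topology, in which it is compact. We write $Pf=\int f\,dP$, also for signed measures. The standard normal distribution function, density and $\gamma$-quantile are $\Phi$, $\phi$ and $z_\gamma$.

\subsection{Reweighting the Dirichlet Process}

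Fix a finite measure $\alpha$ on $\cO$ and a bounded measurable $\pi:\cP\to[0,\infty)$. By the conjugacy of the Dirichlet process (Ferguson, 1973), the prior $\Pi(dP)\propto\pi(P)\,\DP(\alpha)(dP)$ has posterior
\begin{equation}\label{posterior}
\Pi_n(dP)\propto\pi(P)\,\DP(\alpha+n\Pn)(dP).
\end{equation}
We always use this version. We also allow $\alpha=0$ in \eqref{posterior}. There is then no proper prior, and $\pi=1$ gives the Bayesian bootstrap of Rubin (1981).

For a real functional $\theta$, put $\theta_0=\theta(P_0)$ and $\theta_{n,\gamma}=\inf\{t:\Pi_n(\theta\le t)\ge\gamma\}$. We call the posterior \emph{second-order matching} for $\theta$ at $P_0$ if
\begin{equation}\label{matching}
\sup_{0<\gamma<1}\bigl|\Pr(\theta_0\le\theta_{n,\gamma})-\gamma\bigr|=o(n^{-1/2}).
\end{equation}

\subsection{Second-Order Accuracy}

In finite-dimensional models with nuisance parameters, matching priors solve a first-order partial differential equation (Peers, 1965; Tibshirani, 1989; Datta and Ghosh, 1995). Datta and Mukerjee (2004) give a survey. That theory rests on Laplace expansions of a likelihood.

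Higher-order properties of Dirichlet weights are studied by Weng (1989), Newton and Raftery (1994) and Pompe (2021). For a population mean, matching has been obtained with empirical-type likelihoods (Fang and Mukerjee, 2006) and with data-dependent priors (Mukerjee, 2008). Neither approach uses a prior on the sampling distribution. Bornn et al.\ (2019) reweight the Bayesian bootstrap in order to include prior information.

Tailoring a nonparametric posterior to one functional is familiar from first-order theory. Ray and van der Vaart (2020) modify the prior in the least favourable direction, and Yiu et al.\ (2025) correct the posterior draws. Rosa (2026) obtains Bernstein--von Mises theorems from Stein's method and corrects the functional by a divergence term. A divergence will also appear below, but we leave the functional unchanged and work at the next order. We know of no earlier fully supported prior on an infinite sample space that has been shown to satisfy \eqref{matching} over a nonparametric class, even for the mean.

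\section{Targeted Parameters as Smooth Functionals}\label{functionals}

\subsection{An Illustrative Model}\label{model}

Let $O=(X,Z,Y)$ consist of bounded confounders, a binary treatment and a bounded outcome. Define a scalar $\theta(P)$ and a vector $h(P)$ by
\begin{equation}\label{ee}
P\,m(\cdot\,;\theta,h)=0,\qquad P\,u(\cdot\,;h)=0.
\end{equation}
For a logistic or linear propensity score $e=e(X;h)$, take $u=X(Z-e)$. The choices
\begin{equation}\label{three}
m=(Y-\theta Z)(Z-e),\qquad m=\frac{ZY}{e}-\frac{(1-Z)Y}{1-e}-\theta,\qquad m=ZY-\frac{(1-Z)Ye}{1-e}-\theta Z
\end{equation}
give the three estimators studied by Sabbagh and Stephens (2026). These are the G-estimator and the weighting estimators of the average treatment effect (ATE) and of the effect on the treated (ATT). The causal meaning of $\theta$ requires a correct propensity model, but our coverage statements do not.

\subsection{Derivatives and Divergence}

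Let $\cU\subset\cP$ be open and $j\ge0$. A function $H(P;x)$ on $\cU\times\cO^j$ is of class $C^0$ if it is jointly continuous. It is of class $C^{k+1}$ if, in addition, there is a $C^k$ function $\partial_yH(P;x)$ on $\cU\times\cO^{j+1}$ such that $\int\partial_yH(P;x)P(dy)=0$ and
\[
\frac{d}{ds}H(P^s;x)=\int\partial_yH(P^s;x)\,(Q-P)(dy)
\]
along every segment $P^s=P+s(Q-P)$ in $\cU$. Thus $\partial_y$ is the von Mises derivative in the direction $\delta_y-P$. We call $H$ \emph{smooth} if it is $C^k$ for all $k$. Smoothness is preserved by sums, products, composition with $C^\infty$ functions, identification of two variables, and integration of a variable against $P$ or a fixed measure. In particular,
\[
\partial_y\int H(P;x)P(dx)=H(P;y)-PH+\int\partial_yH(P;x)P(dx).
\]
For a smooth functional $F$, the second-derivative kernel $F^{[2]}(x,y)=\partial_y\partial_xF+\partial_yF$ is symmetric and has $P$-mean zero in each variable.

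A \emph{field} is a smooth function $v(P;x)$ on $\cU\times\cO$ with $Pv=0$. It assigns a score function to each $P$. We define
\[
D_vF=\int v(P;x)\,\partial_xF\,P(dx),\qquad \dv v=\int\partial_yv(P;x)\big|_{y=x}\,P(dx),
\]
so that $\dv(Fv)=F\dv v+D_vF$. The \emph{flow} of $v$ solves $\frac{d}{dt}P_t(dx)=v(P_t;x)P_t(dx)$, and $D_vF$ is the derivative of $F$ along it.

\subsection{Targeting in the Presence of a Nuisance Parameter}

\begin{assumption}\label{target}
The functional $\theta:\cP\to\mathbb R$ is measurable, and is smooth on an open set $\cR$. Its influence function $\psi(P;x)=\partial_x\theta(P)$ has variance $\sigma^2(P)=P\psi^2>0$ on $\cR$.
\end{assumption}

We call the members of $\cR$ \emph{regular}. The assumption covers \eqref{ee}. Write $a=(m,u)$ and $\eta=(\theta,h)$, and suppose that $a$ and all its $\eta$-derivatives are jointly continuous. Let $\eta(P)$ be a root that is continuous on an open set where $J=P(\partial a/\partial\eta^\top)$ is invertible. The implicit function theorem gives $\partial_y\eta=-J^{-1}a(y;\eta)$. If $\eta$ is $C^k$, so is the right-hand side, and hence $\eta$ is smooth. We take $\cR$ to be the part of this set where $\sigma>0$, and define $\theta$ in any measurable way where no root is available.

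The posterior \eqref{posterior} is computed by importance sampling.

\begin{algo}[Reweighted Linked Bayesian Bootstrap]\label{algo}\leavevmode
\begin{enumerate}
\item For $j=1,\ldots,B$:
\begin{enumerate}
\item Draw $P^{(j)}\sim\DP(\alpha+n\Pn)$. If $\alpha=0$, this puts $\mathrm{Dir}(1,\ldots,1)$ weights on the data.
\item Solve \eqref{ee} at $P^{(j)}$, first for $h^{(j)}$ and then for $\theta^{(j)}$.
\end{enumerate}
\item Return the $\theta^{(j)}$ with weights proportional to $\pi(P^{(j)})$.
\end{enumerate}
\end{algo}

\section{Asymptotic Results}\label{results}

Assumption \ref{target} is in force from now on. Put $\nu=\psi/\sigma$. The trajectories of this field are the universal least favourable submodels of van der Laan and Gruber (2016), parametrized to have unit Fisher information. Define the skewness, curvature and bias coefficients
\[
\kappa=P\nu^3,\qquad q=\frac1\sigma\iint\theta^{[2]}(x,y)\nu(x)\nu(y)\,P(dx)P(dy),\qquad b=\frac1\sigma\int\theta^{[2]}(x,x)\,P(dx),
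\]
and the polynomial
\[
p(z;P)=\tfrac16\kappa(2z^2+1)+\tfrac12q(z^2+1)-\tfrac12b.
\]
Since $\partial_y\sigma^2=\psi(y)^2-\sigma^2+2\int\psi(x)\theta^{[2]}(x,y)P(dx)$, we have
\begin{equation}\label{basic}
D_\nu\log\sigma=\kappa/2+q,\qquad \dv\psi=\sigma b,\qquad \dv\nu=b-q-\kappa/2.
\end{equation}

We call $P_0\in\cR$ \emph{non-lattice} if the law of $\psi(P_0;O_1)$ is not supported on an arithmetic progression. We say that $P_0$ satisfies \emph{Cram\'er's condition} if $\limsup_{|t|\to\infty}|\E e^{it\psi(P_0;O_1)}|<1$. Both conditions concern the influence function alone, so they allow binary treatments and discrete confounders.

\subsection{The Coverage Error}

\begin{assumption}\label{prior}
The density $\pi:\cP\to[0,\infty)$ is bounded and measurable, and is smooth and positive on an open set $\cU\subset\cR$.
\end{assumption}

On $\cU$ define
\[
\Delta_\pi=D_\nu\log\pi+\dv\nu+\int\nu\,d\alpha.
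\]

\begin{theorem}\label{expansion}
Suppose that Assumption \ref{prior} holds and that $P_0\in\cU$ is non-lattice. Then, uniformly in $\gamma\in(0,1)$,
\[
\Pr(\theta_0\le\theta_{n,\gamma})=\gamma+n^{-1/2}\phi(z_\gamma)\,\Delta_\pi(P_0)+o(n^{-1/2}).
\]
Under Cram\'er's condition the remainder is $O(n^{-1})$ for each $\gamma$. In particular, the posterior is second-order matching at $P_0$ if and only if $\Delta_\pi(P_0)=0$, that is, if and only if at $P_0$
\begin{equation}\label{pde}
D_\psi\log(\pi/\sigma)=-\dv\psi-\int\psi\,d\alpha.
\end{equation}
\end{theorem}

For the Linked Bayesian Bootstrap, $\Delta_\pi=b-q-\kappa/2$, which is not zero in general. The error contains no term in $z_\gamma^2$, however. Sabbagh and Stephens (2026) note that, for the linearized estimator, the posterior has twice the skewness of the sampling distribution. Coverage is governed by the \emph{studentized} statistic $\sqrt n\{\theta_0-\theta(\Pn)\}/\sigma(\Pn)$, and the proof shows that the posterior reproduces its skewness to this order. Only an error of location remains, and a prior can correct that.

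The matching equation has a geometric meaning. Suppose that $\alpha$ has full support, and let $G$ be smooth with compact support in $\cU$. Lemma \ref{ibp}, applied to $\pi G\nu$, gives
\[
\int D_\nu G\,d\Pi=-\int G\,\Delta_\pi\,d\Pi.
\]
Since $\DP(\alpha)$ charges every nonempty open set, $\Delta_\pi$ vanishes on $\cU$ exactly when the left-hand side is zero for all such $G$. So the matching priors are those that are infinitesimally invariant under the flow of $\nu$. In a one-parameter model, the measure invariant under motion at unit Fisher speed is Jeffreys' prior.

\subsection{Existence of a Matching Prior}

Equation \eqref{pde} is posed on an infinite-dimensional space, and the trajectories of $\psi$ may leave $\cR$. Our main result is that it nevertheless has a well-behaved solution on every compact class.

\begin{theorem}\label{main}
For every finite measure $\alpha$ and every compact $K\subset\cR$, there is a smooth function $\pi:\cP\to(0,\infty)$, bounded away from zero and infinity, such that $\Delta_\pi=0$ on a neighbourhood of $K$. The posterior \eqref{posterior} then has the following properties.
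\begin{enumerate}
\item[(a)] It is second-order matching at every non-lattice $P_0\in K$.
\item[(b)] For every $\gamma\in(0,1)$ and every $P_0\in K$ satisfying Cram\'er's condition,
\[
\Pr(\theta_0\le\theta_{n,\gamma})=\gamma+O(n^{-1}).
\]
\item[(c)] For every $\gamma\in(0,1)$, uniformly over samples with $\Pn$ in a fixed neighbourhood of $K$,
\[
\theta_{n,\gamma}=\theta(\Pn)+\frac{\sigma(\Pn)}{\sqrt n}\Bigl\{z_\gamma+\frac{p(z_\gamma;\Pn)}{\sqrt n}\Bigr\}+O(n^{-3/2}).
\]
\end{enumerate}
\end{theorem}

If $\alpha\ne0$, the prior is proper and has the same null sets as $\DP(\alpha)$. It depends only on $\theta$, $\alpha$ and $K$. The expansion in (c) is the one shared by the bootstrap-$t$ and $\mathrm{BC}_a$ bounds (Hall, 1988). To this order, those bounds are therefore posterior quantiles under a fixed nonparametric prior.

The class $K$ need not be small, since every closed subset of $\cP$ is compact. In subsection \ref{model} with a logistic propensity score, it can consist of all $P$ with $\|\eta(P)\|\le M$, $\|J(P)^{-1}\|\le M$ and $\sigma(P)\ge1/M$, for any $M$. Part (a) also covers discrete distributions. If the range of $\psi(P;\cdot)$ contains an interval and $P$ has full support, then $P$ is non-lattice. Almost every draw from the prior has full support when $\alpha$ does.

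The construction is explicit. Take a smooth $\chi:\cP\to[0,1]$ that equals one near $K$ and has compact support in $\cR$. Take a $C^\infty$ function $\omega$ with $\omega(0)=1$ and $\omega=0$ on $[1,\infty)$. Let $P_t$ be the flow of $\chi\psi$ started at $P$, and put $f_\alpha=\chi\,(\dv\psi+\int\psi\,d\alpha)$. Products with $\chi$ are set to zero outside $\cR$. Then
\begin{equation}\label{construction}
\pi=\exp(\chi\log\sigma+\Lambda),\qquad
\Lambda(P)=\int_0^\infty f_\alpha(P_t)\;\omega\Bigl(\int_0^t\{1-\chi(P_s)\}\,ds\Bigr)dt.
\end{equation}
On $K$, the density is the asymptotic standard deviation multiplied by the exponential of a bias accumulated along the least favourable curve. The factor $\omega$ stops the accumulation after the curve has left the region of interest.

\subsection{The Limits of Matching}

Compactness cannot be dropped from Theorem \ref{main}.

\begin{proposition}\label{saddle}
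Let $\cO=[-1,1]^2$, let $\theta(P)$ be the product of the two coordinate means, and let $\cR=\{\sigma>0\}$. For no $\alpha$ does \eqref{pde} have a smooth positive solution on all of $\cR$.
\end{proposition}

Nor can the dependence on the target be dropped. Datta (1996) studies simultaneous matching by smooth priors in parametric models. The next result assumes nothing about the prior. It applies to any rule that produces a random distribution from the data, including data-dependent priors and weighted bootstraps.

On $\cO=[-1,1]$, let $Q_t$ have density $\frac12\{1+\frac{45}4(t-\frac13)(x^2-\frac13)\}$, for $t\in I=[\frac3{10},\frac{11}{30}]$. This law has mean zero and variance $t$.

\begin{theorem}\label{impossible}
For each $n$, let $P^*$ be drawn from an arbitrary Markov kernel from $\cO^n$ to $\cP$. Suppose that first-order duality holds for the first two moments: under each $Q_t$, the conditional law of $\sqrt n\int(x,x^2)\,d(P^*-\Pn)$ converges weakly in probability to the centred normal law with covariance $\mathrm{Cov}_{Q_t}(O,O^2)$. Then, at some $Q_t$, property \eqref{matching} fails for the second moment or for the variance.
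\end{theorem}

Both targets are regular and satisfy Cram\'er's condition at every $Q_t$. By Theorem \ref{main}, each has its own prior with coverage error $O(n^{-1})$ on this family. Thus one posterior can serve all smooth targets at first order, while at second order it may be unable to serve two.

\section{Examples}\label{examples}

For the Bayesian bootstrap, \eqref{pde} can often be solved without computing a flow.

\begin{proposition}\label{closed}
Let $\alpha=0$. The following densities solve \eqref{pde} wherever $\theta$ is regular.
\begin{enumerate}
\item[(a)] For a ratio of means $\theta=Pf/Pg$, with $f$ and $g$ continuous, $\pi=\sigma\,(Pg)^2$.
\item[(b)] For G-estimation with the propensity score $h^\top X$ fitted by least squares,
\[
\pi=\sigma\,\{\det P(WW^\top)\}^2,\qquad W=(Z,X^\top)^\top.
\]
\item[(c)] For the weighting estimators in \eqref{three}, with finitely many confounder values and a saturated propensity model, $\pi=\sigma$ for the ATE and $\pi=\sigma\,P(Z=1)^2$ for the ATT.
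\end{enumerate}
\end{proposition}

Part (a) includes all three estimators in \eqref{three} when the propensity score is known. To meet Assumption \ref{prior}, set these densities to zero off $\cR$ and truncate them at a constant larger than $\pi(P_0)$.

For the ATE in (c), $\sigma^2$ is the efficiency bound of Hahn (1998). Algorithm \ref{algo} is then second-order accurate when each draw is weighted by its own sandwich standard error. As a check, take the mean $\theta$ of a binary variable. The Bayesian bootstrap corresponds to the prior $\{\theta(1-\theta)\}^{-1}$, and multiplication by $\sigma$ turns this into Jeffreys' prior.

\section{Discussion}

The Dirichlet process gives a targeted parameter the right posterior variance and skewness, but it misplaces the posterior by an amount of order $1/n$. A bounded change of prior removes this displacement throughout a nonparametric class. A fully Bayesian analysis of a two-step estimator can therefore be as accurate, to second order, as the bootstrap-$t$. The price is that the target must be chosen before the prior, and Theorem \ref{impossible} shows that this cannot be avoided.

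We have assumed a compact sample space, a scalar target and a functional that does not change with $n$. Non-smooth estimating functions and nuisance models of growing dimension are not covered. The matching equation leaves free a factor that is constant along least favourable curves. We have not determined whether this freedom can be used to remove the error of order $n^{-1}$.

\appendix
\bigskip
\begin{center}\textsc{Supplementary Material}\end{center}

Constants $C$ do not depend on $n$ or on the data. A \emph{cutoff} for a compact set $K$ inside an open set $\cU$ is a smooth $\chi:\cP\to[0,1]$ that equals one near $K$ and has compact support in $\cU$. To obtain one, take a continuous function equal to one on $K$ and zero off $\cU$. By the Stone--Weierstrass theorem it is within $1/4$ of a polynomial in finitely many means of continuous functions. Compose this polynomial with a smooth step that rises from zero at $1/3$ to one at $2/3$.

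\section{The Posterior Expansion}

The first lemma is a form of the integration by parts behind the reversibility of the Fleming--Viot process; see Handa (2002). We write $\partial_xH(P;x)$ for $\partial_yH(P;x)$ at $y=x$.

\begin{lemma}\label{ibp}
Let $P\sim\DP(\beta)$, where $\beta$ has total mass $M>0$, and let $H$ be $C^1$ on $\cP\times\cO$. Then
\[
\E\int H(P;x)\,(MP-\beta)(dx)=\E\int\partial_xH(P;x)\,P(dx).
\]
\end{lemma}

\begin{proof}
If $x$ is drawn from $P$, then $x\sim\beta/M$ and $P\mid x\sim\DP(\beta+\delta_x)$. The latter is the law of $P^s=(1-s)P+s\delta_x$, where $P\sim\DP(\beta)$ and $s\sim\mathrm{Beta}(1,M)$ are independent. Hence, for bounded measurable $G$,
\[
\E\int G(P;x)P(dx)=\E\int\!\!\int_0^1(1-s)^{M-1}G(P^s;x)\,ds\,\beta(dx).
\]
Take $G=\partial_xH$. As $\delta_x-P^s=(1-s)(\delta_x-P)$, we have $G(P^s;x)=(1-s)\frac{d}{ds}H(P^s;x)$. Integration by parts turns the inner integral into $-H(P;x)+M\int_0^1(1-s)^{M-1}H(P^s;x)\,ds$. Now apply the display with $G=H$.
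\end{proof}

The next proof iterates Stein's method, in the manner of Barbour (1986) and Nourdin and Peccati (2009). It needs no non-lattice condition.

\begin{lemma}\label{post}
Under Assumption \ref{prior}, let $K\subset\cU$ be compact and put $\xi=\sqrt n\{\theta(P)-\theta(\Pn)\}/\sigma(\Pn)$. Uniformly in $z\in\mathbb R$ and in samples with $\Pn\in K$,
\begin{equation}\label{postexp}
\Pi_n(\xi\le z)=\Phi(z)-n^{-1/2}\phi(z)\{p(z;\Pn)+\Delta_\pi(\Pn)\}+O(n^{-1}).
\end{equation}
The same holds for $\Pi_n(\xi<z)$. For fixed $\gamma$, the $\gamma$-quantile of $\xi$ is
\begin{equation}\label{quantile}
z_\gamma+n^{-1/2}\{p(z_\gamma;\Pn)+\Delta_\pi(\Pn)\}+O(n^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
Write $R=\Pn$, and $\E_n$ for expectation under $\Pi_n$. Until Step 5, assume that $\theta$ and $\log\pi$ are smooth on all of $\cP$.

\emph{Step 1: an exact identity.} Apply Lemma \ref{ibp} to $\pi H$ with $\beta=\alpha+nR$. This gives
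\begin{equation}\label{stein}
n\,\E_n\{(P-R)H\}=\E_n(\cD H),
\end{equation}
where
\[
\cD H=\int(\partial_xH+H\,\partial_x\log\pi)\,P(dx)+\int(H-PH)\,d\alpha.
\]
For a functional $G$ we have $\cD(GH)=G\,\cD H+P(H\,\partial G)$. For smooth $F$, put
\[
H_F(P;x)=\int_0^1(\partial_xF)\{R+s(P-R)\}\,ds,\qquad \widetilde F=\sqrt n\{F(P)-F(R)\}=\sqrt n\,(P-R)H_F.
\]
The functions formed below may depend on $R$, but each of their derivatives is bounded uniformly in $R\in K$. Taking $H=\{F-F(R)\}H_F$ in \eqref{stein} yields
\begin{equation}\label{moment}
\E_n\widetilde F^{\,2}\le C.
\end{equation}
Let $f=\theta/\sigma(R)$, so that $\xi=\widetilde f$, and put $\tau_F=P(H_F\,\partial f)$. For $k\in C^1(\mathbb R)$ and smooth $G$, taking $H=k(\xi)GH_F$ gives
\begin{equation}\label{key}
\E_n\{k(\xi)G\widetilde F\}=\E_n\{k'(\xi)G\tau_F\}+n^{-1/2}\E_n\{k(\xi)\,\cD(GH_F)\}.
\end{equation}

\emph{Step 2: the coefficients.} Put $\tau=\tau_f$, $\mu=\cD H_f$ and $c=\tau_\tau(R)$. At $P=R$ we have $H_f=\nu$ and $\partial_yH_f=\frac12\partial_y\partial_xf$. It follows that $\tau(R)=1$ and
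\[
\partial_y\tau(R)=\nu(y)^2-1+\frac3{2\sigma}\int\nu(x)\theta^{[2]}(x,y)\,R(dx).
\]
With all coefficients evaluated at $R$, and using \eqref{basic},
\begin{equation}\label{coefs}
c=\kappa+\tfrac32q,\qquad \mu(R)=\tfrac12b+D_\nu\log\pi+\int\nu\,d\alpha=\Delta_\pi+\tfrac12\kappa+q-\tfrac12b.
\end{equation}

\emph{Step 3: replacing $\widetilde\tau$ by $c\,\xi$.} Apply \eqref{key} with $(F,G)=(\tau,\tau)$ and with $(F,G)=(f,\tau_\tau)$, and subtract. The terms containing $k'$ cancel, leaving
\[
\bigl|\E_n\{k(\xi)(\tau\widetilde\tau-\tau_\tau\xi)\}\bigr|\le Cn^{-1/2}\|k\|_\infty.
\]
By \eqref{moment}, $\tau-1$ and $\tau_\tau-c$ are $O(n^{-1/2})$ in $L^2(\Pi_n)$, while $\widetilde\tau$ and $\xi$ are bounded there. The Cauchy--Schwarz inequality gives
\begin{equation}\label{regress}
\bigl|\E_n\{k(\xi)(\widetilde\tau-c\,\xi)\}\bigr|\le Cn^{-1/2}\|k\|_\infty.
\end{equation}
By approximation, this holds for every bounded continuous $k$.

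\emph{Step 4: the expansion.} Let $\zeta$ be standard normal. For continuous $\ell$ with $|\ell(z)|\le1+|z|$, the function
\[
g(z)=\phi(z)^{-1}\int_{-\infty}^z\{\ell(s)-\E\ell(\zeta)\}\phi(s)\,ds
\]
solves $g'-zg=\ell-\E\ell(\zeta)$. Mills' inequality gives $|g|\le C$ and $|g'|\le C(1+|z|)$, and also $|g'|\le C$ if $|\ell|\le1$. By \eqref{key} with $k=g$, $G=1$ and $F=f$,
\begin{equation}\label{first}
\E_n\ell(\xi)-\E\ell(\zeta)=-n^{-1/2}\,\E_n\{g'(\xi)\widetilde\tau+g(\xi)\mu\}.
\end{equation}
By \eqref{moment}, this is $O(n^{-1/2})$ uniformly over such $\ell$.

Now let $|\ell|\le1$. By \eqref{regress} and \eqref{moment}, the last expectation in \eqref{first} equals $\E_n\{c\,\xi g'(\xi)+\mu(R)g(\xi)\}+O(n^{-1/2})$. The function of $\xi$ here is continuous with at most linear growth. So the bound just proved lets us replace $\xi$ by $\zeta$ at a further cost of $O(n^{-1/2})$. Gaussian integration by parts gives $\E g(\zeta)=-\E\{\zeta\ell(\zeta)\}$ and $\E\{\zeta g'(\zeta)\}=-\frac13\E\{(\zeta^3-3\zeta)\ell(\zeta)\}$. Hence
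\[
\E_n\ell(\xi)=\E\Bigl[\ell(\zeta)\Bigl\{1+n^{-1/2}\Bigl(\mu(R)\zeta+\frac c3(\zeta^3-3\zeta)\Bigr)\Bigr\}\Bigr]+O(n^{-1}),
\]
uniformly over continuous $\ell$ with $|\ell|\le1$. Bounded convergence extends this to indicators of open and closed half-lines. By \eqref{coefs}, $\mu(R)+c(z^2-1)/3=p(z;R)+\Delta_\pi(R)$, which proves \eqref{postexp}.

\emph{Step 5: localization.} In general, take a cutoff $\chi$ for $K$ in $\cU$, and replace $\theta$ and $\log\pi$ by $\chi\theta$ and $\chi\log\pi$. Take a second cutoff $\chi_1$ for $K$ in the interior of $\{\chi=1\}$. By \eqref{moment} with $\pi=1$ and $F=\chi_1$, the set $\{\chi\ne1\}$ has probability $O(n^{-1})$ under $\DP(\alpha+nR)$. The old and new densities are bounded, and on $\{\chi=1\}$ they agree and are bounded away from zero. The replacement therefore changes the posterior law of $\xi$ by $O(n^{-1})$ in total variation.

Finally, \eqref{quantile} follows by evaluating \eqref{postexp} at $z_\gamma+n^{-1/2}\{p(z_\gamma;R)+\Delta_\pi(R)\}\pm C/n$ with $C$ large.
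\end{proof}

\section{The Sampling Expansion}

Say that a smooth $F$ on $\cP$ has \emph{order} $k$ if its iterated derivatives of orders $0,\ldots,k-1$ vanish at $P_0$. Orders add under multiplication. Estimates like the following appear in Chassagneux et al.\ (2022).

\begin{lemma}\label{order}
If $F$ has order $k$, then $|\E F(\Pn)|\le Cn^{-k/2}$ and $\E F(\Pn)^2\le Cn^{-k}$. The constant depends only on $k$ and on bounds for $F$ and finitely many of its derivatives.
\end{lemma}

\begin{proof}
The second bound is the first applied to $F^2$. We prove the first by induction, the case $k=0$ being trivial. Put
\[
H(P;x)=\int_0^1\Bigl(\partial_xF-\int\partial_yF\,P_0(dy)\Bigr)\{P_0+s(P-P_0)\}\,ds.
\]
Then $H(\cdot\,;x)$ has order $k-1$, $P_0H(P;\cdot)=0$ and $F(P)=PH(P;\cdot)$. By symmetry, $\E F(\Pn)=\E H(\Pn;O_n)$. Taylor expansion along $\Pn=\mathbb P_{n-1}+n^{-1}(\delta_{O_n}-\mathbb P_{n-1})$ gives
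\[
H(\Pn;O_n)=\sum_{j=0}^{k-1}n^{-j}H_j(\mathbb P_{n-1};O_n)+O(n^{-k}),
\]
where $H_0=H$ and $H_j(\cdot\,;x)$ has order $k-1-j$. The term $j=0$ has mean zero. For $j\ge1$, condition on $O_n$ and use the induction hypothesis. The $j$th term then has mean $O(n^{-(k-1+j)/2})=O(n^{-k/2})$.
\end{proof}

We use special cases of two published Edgeworth expansions. For kernels $g$ and $g_2$, write
\[
k_3(g,g_2)=\E g(O_1)^3+3\E\{g(O_1)g(O_2)g_2(O_1,O_2)\},\qquad \Phi_n(z;k)=\Phi(z)-\frac{k(z^2-1)\phi(z)}{6\sqrt n}.
\]
\begin{itemize}
\item[(E1)] (Bickel et al., 1986; Jing and Wang, 2003.) Let $g$ be bounded, with $g(O_1)$ non-lattice, of mean zero and variance one. Let $g_2$ be bounded, symmetric and centred in each variable. Then the distribution function of
\[
V_n=n^{-1/2}\sum_ig(O_i)+n^{-1/2}(n-1)^{-1}\sum_{i<j}g_2(O_i,O_j)
\]
is uniformly within $o(n^{-1/2})$ of $\Phi_n\{\cdot\,;k_3(g,g_2)\}$.

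\item[(E2)] (Bentkus et al., 1997.) Let $T_n$ be a symmetric statistic with variance $s_n^2\to1$, whose first two Hoeffding kernels are $n^{-1/2}g_n$ and $n^{-3/2}g_{2,n}$. Let $\nabla_i$ subtract from a statistic its conditional expectation given all observations except $O_i$. Suppose that $n^{j-1/2}\nabla_1\cdots\nabla_jT_n$ is uniformly bounded for $j=1,2,3$. Suppose also that, for all $\delta,A>0$,
\[
\limsup_n\sup_{\delta\le|t|\le A\sqrt n}|\E e^{itg_n(O_1)}|<1.
\]
Then the distribution function of $(T_n-\E T_n)/s_n$ is uniformly within $O(n^{-1})$ of $\Phi_n\{\cdot\,;k_3(g_n,g_{2,n})/s_n^3\}$.
\end{itemize}

\begin{lemma}\label{freq}
Let $S$ and $S_1$ be smooth on $\cP$ and vanish at $P_0$. Put $g=\partial S(P_0)$, $g_2=S^{[2]}(P_0)$ and $k_1=\frac12\E g_2(O_1,O_1)$. Suppose that $P_0g^2=1$, and let $T_n=\sqrt nS(\Pn)+n^{-1/2}S_1(\Pn)$. Then
\[
\sup_z\bigl|\Pr(T_n\le z)-\Phi_n\{z;k_3(g,g_2)\}+n^{-1/2}k_1\phi(z)\bigr|
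\]
is $o(n^{-1/2})$ if $g(O_1)$ is non-lattice, and $O(n^{-1})$ if $g(O_1)$ satisfies Cram\'er's condition.
\end{lemma}

\begin{proof}
The functional $S(P)-Pg-\frac12\iint g_2\,dP\,dP$ has order three, and $S_1$ has order one. Apply Lemma \ref{order} and separate the diagonal of the double sum. With $V_n$ as in (E1), this gives
\begin{equation}\label{stoch}
T_n=V_n+n^{-1/2}k_1+\varepsilon_n,\qquad \E\varepsilon_n^2=O(n^{-2}).
\end{equation}
Thus $\Pr(|\varepsilon_n|>n^{-2/3})=O(n^{-2/3})$, and the first claim follows from (E1).

For the second claim we check (E2). By \eqref{stoch}, $\E T_n=n^{-1/2}k_1+O(n^{-1})$ and $s_n=1+O(n^{-1})$. Orthogonality of the Hoeffding decomposition and \eqref{stoch} also give $\|g_{2,n}-g_2\|_{L^2}=O(n^{-1/2})$. Replacing one observation moves $\Pn$ by a measure of norm at most $2/n$. The bounds on $\nabla_1\cdots\nabla_jT_n$ therefore follow from the boundedness of the derivatives of $S$ and $S_1$. Expanding about $\mathbb P_{n-1}$, we get, uniformly in $x$,
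\[
g_n(x)=\E\,\partial_xS(\mathbb P_{n-1})-\int\E\,\partial_yS(\mathbb P_{n-1})\,P_0(dy)+O(n^{-1})=g(x)+O(n^{-1}).
\]
The last step is Lemma \ref{order} with $k=2$, applied to $\partial_xS$ minus its linearization at $P_0$. So the characteristic functions of $g_n(O_1)$ and $g(O_1)$ differ by $O(n^{-1/2})$ on $|t|\le A\sqrt n$. Cram\'er's condition keeps the modulus of the latter away from one on $|t|\ge\delta$. Hence (E2) applies, with $k_3(g_n,g_{2,n})=k_3(g,g_2)+O(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{expansion}]
Let $K\subset\cU$ be a compact neighbourhood of $P_0$. By Hoeffding's inequality, $\Pr(\Pn\notin K)$ is exponentially small. Using a cutoff, we regard $S=(\theta_0-\theta)/\sigma$, $\kappa$, $q$, $b$ and $\Delta_\pi$ as smooth on $\cP$, unchanged near $K$. Put $T=\sqrt nS(\Pn)$. At $P_0$,
\[
\partial S=-\nu,\qquad S^{[2]}(x,y)=-\theta^{[2]}(x,y)/\sigma+\nu(x)\,\partial_y\log\sigma+\nu(y)\,\partial_x\log\sigma.
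\]
By \eqref{basic}, the constants in Lemma \ref{freq} are
\[
k_1=\tfrac12\kappa+q-\tfrac12b,\qquad k_3=-\kappa+3\{-q+(\kappa+2q)\}=2\kappa+3q.
\]
Thus $k_1+k_3(z^2-1)/6=p(z;P_0)$, and uniformly in $z$,
\begin{equation}\label{Texp}
\Pr(T\le z)=\Phi(z)-n^{-1/2}\phi(z)p(z;P_0)+o(n^{-1/2}).
\end{equation}
This is the same polynomial as in \eqref{postexp}.

Let $\Psi_n(z)=\Phi(z)-n^{-1/2}\phi(z)\{p(z;P_0)+\Delta_\pi(P_0)\}$. Apply Lemma \ref{post} at $z=T$, and Lemma \ref{order} to the coefficients. Both $\Pi_n(\theta\le\theta_0)$ and $\Pi_n(\theta<\theta_0)$ then differ from $\Psi_n(T)$ by $O(n^{-1})$ in $L^2$. They are therefore within $n^{-2/3}$ of $\Psi_n(T)$ outside an event of probability $O(n^{-2/3})$. Since
\[
\{\Pi_n(\theta\le\theta_0)<\gamma\}\subset\{\theta_0\le\theta_{n,\gamma}\}\subset\{\Pi_n(\theta<\theta_0)\le\gamma\},
\]
it suffices to prove the asserted uniform expansion for $\Pr\{\Psi_n(T)\le\gamma\}$.

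For large $n$, the function $\Psi_n$ is strictly increasing on $[-\log n,\log n]$, and its range there contains $[1/n,1-1/n]$. Also $\Pr(|T|>\log n)=o(n^{-1/2})$, by \eqref{Texp}. For $\gamma\in[1/n,1-1/n]$, let $z\in[-\log n,\log n]$ solve $\Psi_n(z)=\gamma$. Then
\[
\Pr\{\Psi_n(T)\le\gamma\}=\Pr(T\le z)+o(n^{-1/2})=\gamma+n^{-1/2}\phi(z)\Delta_\pi(P_0)+o(n^{-1/2}).
\]
As $|\Phi(z)-\gamma|\le Cn^{-1/2}$ and $\phi\circ\Phi^{-1}$ is uniformly continuous, $\phi(z)=\phi(z_\gamma)+o(1)$ uniformly. The remaining values of $\gamma$ follow by monotonicity.

Now assume Cram\'er's condition, fix $\gamma$, and put $w(P)=p(z_\gamma;P)+\Delta_\pi(P)$. By \eqref{quantile}, when $\Pn\in K$ the event $\{\theta_0\le\theta_{n,\gamma}\}$ lies between the two events
\[
T+n^{-1/2}\{w(P_0)-w(\Pn)\}\le z_\gamma+n^{-1/2}w(P_0)\pm C/n.
\]
By Lemma \ref{freq} with $S_1=w(P_0)-w$, both have probability
\[
\gamma+n^{-1/2}\phi(z_\gamma)\{w(P_0)-p(z_\gamma;P_0)\}+O(n^{-1}),
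\]
as required. Finally, \eqref{pde} is equivalent to $\Delta_\pi=0$ because $\sigma\dv\nu=\dv\psi-D_\psi\log\sigma$.
\end{proof}

\section{Construction of the Prior}

\begin{lemma}\label{flow}
A field $v$ on $\cP$ has a unique flow $P_t$, defined for all $t\in\mathbb R$. For smooth $H$, the function $H(P_t;x)$ is smooth in the starting point $P$, and all its derivatives are jointly continuous in $t$ and the other variables.
\end{lemma}

\begin{proof}
Any trajectory has the form $P_t=e^{\lambda_t}P$ with $\lambda_t=\int_0^tv(P_s;\cdot)\,ds$. So consider the equation
\[
\frac{d}{dt}\lambda_t=v\Bigl(\frac{e^{\lambda_t}P}{Pe^{\lambda_t}};\,\cdot\Bigr),\qquad\lambda_0=0,
\]
in $C(\cO)$. Because $v$ and $\partial v$ are bounded, the right-hand side is bounded and globally Lipschitz in $\lambda_t$, uniformly in $P$. Picard iteration gives a unique global solution. The iterates are continuous in $(t,P,x)$ and converge uniformly for bounded $t$, so $\lambda_t(P;x)$ is continuous. Since $v$ is centred, $Pe^{\lambda_t}$ is constant and equals one.

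Along a segment of starting points, the right-hand side is continuously Fr\'echet differentiable in $\lambda_t$ and the segment parameter. The solution is thus differentiable in that parameter, and its derivative solves the variational equation. By linearity, this derivative is represented by the kernel $L_t(x,y)=\partial_y\lambda_t(P;x)$ that solves
\begin{equation}\label{volterra}
L_t(x,y)=\int_0^t\Bigl\{A_s(x,y)+\int A_s(x,z)L_s(z,y)\,P(dz)\Bigr\}ds,
\end{equation}
where $A_s(x,y)=e^{\lambda_s(y)}(\partial_yv)(P_s;x)$. For smooth $H$, the chain rule gives
\begin{equation}\label{chain}
\partial_y\{H(P_t;x)\}=e^{\lambda_t(y)}(\partial_yH)(P_t;x)+\int e^{\lambda_t(z)}(\partial_zH)(P_t;x)L_t(z,y)\,P(dz).
\end{equation}

Suppose that $\lambda$ is $C^k$, with derivatives jointly continuous in $t$. Repeated use of \eqref{chain} shows that $H(P_t;x)$ is $C^k$ for every smooth $H$. In particular $A$ is $C^k$. The $j$th term of the Neumann series for \eqref{volterra} integrates a product of $j$ copies of $A$ over a time simplex of volume $|t|^j/j!$. Its derivatives up to order $k$ are bounded by $C^jj^k|t|^j/j!$. The series therefore converges together with these derivatives, so $L$ is $C^k$ and $\lambda$ is $C^{k+1}$. Induction on $k$ completes the proof.
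\end{proof}

In finite dimensions, a transport equation can be solved on a compact set that traps no trajectory (Duistermaat and H\"ormander, 1972). We use the same principle. Here nothing is trapped because $\theta$ increases along its own least favourable curves.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\chi$ be a cutoff for $K$ in $\cR$, with support $K'$, and let $\cU$ be the interior of $\{\chi=1\}$. Apply Lemma \ref{flow} to $v=\chi\psi$. Points with $\chi=0$ are fixed. By uniqueness, a trajectory that starts in $\{\chi>0\}$ stays there, and along it $\frac{d}{dt}\theta(P_t)=\chi(P_t)\sigma^2(P_t)$. Hence, for every $P\in\cP$,
\[
\int_0^\infty\chi(P_t)\,dt\le t_*:=\frac{\max_{K'}\theta-\min_{K'}\theta}{\min_{K'}\sigma^2}<\infty.
\]
The argument of $\omega$ in \eqref{construction} is thus at least $t-t_*$. So the integrand vanishes for $t\ge t_*+1$, whatever the starting point. By Lemma \ref{flow}, $\Lambda$ is smooth on $\cP$. Then $\log\pi$ is smooth, and it is bounded because $\cP$ is compact.

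Let $P\in\cU$. For small $\epsilon>0$ we have $\chi(P_t)=1$ on $[0,\epsilon]$. The semigroup property of the flow gives
\[
\Lambda(P)=\int_0^\epsilon f_\alpha(P_t)\,dt+\Lambda(P_\epsilon).
\]
Differentiating at $\epsilon=0$ yields $D_\psi\Lambda=-f_\alpha$ on $\cU$. Since $\log(\pi/\sigma)=\Lambda$ on $\cU$, this is \eqref{pde}. Parts (a) and (b) now follow from Theorem \ref{expansion}. Part (c) is \eqref{quantile} for a compact neighbourhood of $K$ in $\cU$.
\end{proof}

\section{Remaining Proofs}

\begin{proof}[Proof of Proposition \ref{saddle}]
Let $(m_1,m_2)$ and $\Sigma$ be the mean and covariance matrix of $P$. Then $\psi=m_2(x_1-m_1)+m_1(x_2-m_2)$ and $\dv\psi=2\Sigma_{12}$. Choose a law with a positive density, zero mean and $\Sigma_{12}\ne0$. The flow of $\psi$ preserves its family of exponential tilts by $(x_1,x_2)$. In mean coordinates on this family, the flow is
\[
\frac{d}{dt}(m_1,m_2)^\top=\Sigma\,(m_2,m_1)^\top.
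\]
Its linearization at the origin has determinant $-\det\Sigma<0$, so the origin is a saddle.

Take a closed disc about the origin on which $\dv\psi+\int\psi\,d\alpha$ has constant sign and modulus at least some $c>0$. All its points except the origin lie in $\cR$. If the disc is small enough, the trajectory through a point off the local stable and unstable curves reaches the boundary circle in both time directions. The duration of this arc tends to infinity as the point approaches the origin. By \eqref{pde}, the values of $\log(\pi/\sigma)$ at the two ends differ by at least $c$ times the duration. This contradicts the continuity of $\log(\pi/\sigma)$ on the circle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{impossible}]
Suppose that \eqref{matching} holds for both targets at every $Q_t$. Let $A$ and $B$ be the variance and second moment of $P^*$, so that $B-A=(\int x\,dP^*)^2$. Write $\Pr_t$ for the joint law of the data and $P^*$ under $Q_t$.

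Both targets equal $t$ at $Q_t$. Integrating \eqref{matching} over $\gamma$ shows that $\Pr_t(A\ge t)$ and $\Pr_t(B\ge t)$ are both $\frac12+o(n^{-1/2})$. Hence
\[
d_n(t):=\sqrt n\,{\Pr}_t(A<t<B)\longrightarrow0\qquad\text{for every }t\in I.
\]
Each $d_n$ is lower semicontinuous, by Fatou's lemma. Fix $\epsilon>0$. The closed sets $\{t:\sup_{n\ge N}d_n(t)\le\epsilon\}$, $N\ge1$, cover $I$. By Baire's theorem, one of them contains an open interval. Choose $t_0$ in this interval.

The constants $M$ and $c$ below do not depend on $t_0$ or $\epsilon$. First-order duality and the central limit theorem show that, under $\Pr_{t_0}$, the vector $\sqrt n(\int x\,dP^*,\,B-t_0)$ is asymptotically centred normal with covariance $2\,\mathrm{Cov}_{Q_{t_0}}(O,O^2)$. These variances are bounded away from zero and infinity on $I$. So there is $M\ge1$ such that, for large $n$, with probability at least $3/4$,
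\begin{equation}\label{gap}
|B-t_0|\le Mn^{-1/2}\qquad\text{and}\qquad B-A\ge(Mn)^{-1}.
\end{equation}
The likelihood ratio of $t_0+s/\sqrt n$ to $t_0$ is $L_n(s)=\prod_i\{1+sn^{-1/2}\ell(O_i)\}$, where $Q_{t_0}\ell=0$ and $\ell$ is bounded uniformly in $t_0$. Use Chebyshev's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. They give $c>0$ such that, for large $n$, $\inf_{|s|\le M+1}L_n(s)\ge c$ with probability at least $3/4$.

When \eqref{gap} holds, the set of $|s|\le M+1$ with $A<t_0+s/\sqrt n<B$ has length at least $(M\sqrt n)^{-1}$. For large $n$, therefore,
\begin{align*}
2(M+1)\epsilon&\ge\int_{-M-1}^{M+1}d_n(t_0+s/\sqrt n)\,ds\\
&=\sqrt n\,\E_{t_0}\int_{-M-1}^{M+1}L_n(s)\,\mathbf 1\{A<t_0+s/\sqrt n<B\}\,ds\ \ge\ \frac{c}{2M}.
\end{align*}
This is false for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{closed}]
Suppose that $\theta=A/B$ for smooth functionals with $\dv\partial A=\dv\partial B=0$. The product rule applied to $A=\theta B$ gives $0=B\dv\psi+2D_\psi B$. Hence $\pi=\sigma B^2$ solves \eqref{pde}. A linear functional has $\dv\partial A=0$, which proves (a).

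For (c), let $\mu_z(x)=\E_P(Y\mid X=x,Z=z)$. The saturated propensity score is $e(x)=P(Z=1\mid X=x)$. For the ATE, take $A=P(\mu_1-\mu_0)$ and $B=1$. For the ATT, take $A=P\{Z(\mu_1-\mu_0)\}$ and $B=PZ$. In both cases $A$ is a sum of terms $\pm(Pg)\mu_z(x)$, where $g$ is a function of $(X,Z)$. The derivative of $\mu_z(x)$ is
\[
\mathbf 1\{X=x,Z=z\}\{Y-\mu_z(x)\}/P(X=x,Z=z),
\]
which is orthogonal to every function of $(X,Z)$. As $\mu_z(x)$ is a ratio of means, the identity above gives $\dv\partial\mu_z(x)=0$. The product rule and the same orthogonality then give $\dv\partial A=0$.

For (b), let $\Sigma=P(WW^\top)$. By the Frisch--Waugh theorem, $\theta$ is the first coordinate of $\beta=\Sigma^{-1}P(WY)$. So $\psi$ is the first coordinate of $\Sigma^{-1}W(Y-W^\top\beta)$. Put $L=W^\top\Sigma^{-1}W$. Differentiating $\Sigma^{-1}$ and $\beta$ gives $\partial_o\psi(P;o)=\{1-2L(o)\}\psi(P;o)$, while $\partial_o\log\det\Sigma=L(o)-PL$. Hence $\dv\psi=-2P(L\psi)=-2D_\psi\log\det\Sigma$, which is \eqref{pde} for the stated $\pi$.
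\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probab. Theory Related Fields} 72.
\item Bentkus, V., G\"otze, F. and van Zwet, W. R. (1997). An Edgeworth expansion for symmetric statistics. \emph{Ann. Statist.} 25.
\item Bickel, P. J., G\"otze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for $U$-statistics of degree two. \emph{Ann. Statist.} 14.
\item Bornn, L., Shephard, N. and Solgi, R. (2019). Moment conditions and Bayesian non-parametrics. \emph{J. R. Stat. Soc. B} 81.
\item Chassagneux, J.-F., Szpruch, L. and Tse, A. (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. \emph{Ann. Appl. Probab.} 32.
\item Datta, G. S. (1996). On priors providing frequentist validity of Bayesian inference for multiple parametric functions. \emph{Biometrika} 83.
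\item Datta, G. S. and Ghosh, J. K. (1995). On priors providing frequentist validity for Bayesian inference. \emph{Biometrika} 82.
\item Datta, G. S. and Mukerjee, R. (2004). \emph{Probability Matching Priors: Higher Order Asymptotics}. Springer.
\item Duistermaat, J. J. and H\"ormander, L. (1972). Fourier integral operators II. \emph{Acta Math.} 128.
\item Efron, B. (1987). Better bootstrap confidence intervals. \emph{J. Amer. Statist. Assoc.} 82.
\item Fang, K.-T. and Mukerjee, R. (2006). Empirical-type likelihoods allowing posterior credible sets with frequentist validity: higher-order asymptotics. \emph{Biometrika} 93.
\item Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.
\item Hall, P. (1988). Theoretical comparison of bootstrap confidence intervals. \emph{Ann. Statist.} 16.
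\item Handa, K. (2002). Quasi-invariance and reversibility in the Fleming--Viot process. \emph{Probab. Theory Related Fields} 122.
\item Jing, B.-Y. and Wang, Q. (2003). Edgeworth expansion for $U$-statistics under minimal conditions. \emph{Ann. Statist.} 31.
\item Mukerjee, R. (2008). Data-dependent probability matching priors for empirical and related likelihoods. arXiv:0805.3203.
\item Newton, M. A. and Raftery, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. \emph{J. R. Stat. Soc. B} 56.
\item Nourdin, I. and Peccati, G. (2009). Stein's method and exact Berry--Esseen asymptotics for functionals of Gaussian fields. \emph{Ann. Probab.} 37.
\item Peers, H. W. (1965). On confidence points and Bayesian probability points in the case of several parameters. \emph{J. R. Stat. Soc. B} 27.
\item Pompe, E. (2021). Introducing prior information in weighted likelihood bootstrap with applications to model misspecification. arXiv preprint.
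\item Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. \emph{Ann. Statist.} 48.
\item Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.
\item Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} 9.
\item Sabbagh, M. and Stephens, D. A. (2026). Posterior uncertainty for targeted parameters in Bayesian bootstrap procedures. arXiv:2602.02216.
\item Stephens, D. A., Nobre, W. S., Moodie, E. E. M. and Schmidt, A. M. (2023). Causal inference under mis-specification: adjustment based on the propensity score. \emph{Bayesian Anal.} 18.
\item Tibshirani, R. (1989). Noninformative priors for one parameter of many. \emph{Biometrika} 76.
\item van der Laan, M. and Gruber, S. (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. \emph{Int. J. Biostat.} 12.
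\item Welch, B. L. and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. \emph{J. R. Stat. Soc. B} 25.
\item Weng, C.-S. (1989). On a second-order asymptotic property of the Bayesian bootstrap mean. \emph{Ann. Statist.} 17.
\item Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. \emph{J. R. Stat. Soc. B} 87.
\end{list}

\end{document}
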